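# A short proof of the properties of the insertion sort rank model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The insertion sort rank model of Biernacki and Jacques is the law of the list returned by insertion sort when the objects arrive in random order and each comparison may be wrong. A short proof of its structural properties, including unimodality, symmetry and identifiability, is given. Conditioning on the last object to arrive shows that the probabilities of all orderings are values of a single polynomial with non-negative coefficients. Each property then follows in a few lines, without composing permutations or differentiating. The same recursion gives the modal probability in closed form.

*Key words and phrases.* Rank data, noisy insertion sort, unimodality, identifiability, backwards analysis.

## 1 Introduction

A judge who puts $m\ge 2$ objects in order produces an *ordering* $x=(x_1,\dots,x_m)$, where $x_i$ is the object in position $i$. The set of orderings is denoted by $\mathscr P_m$. Since Mallows [6], such data have often been summarized by a central ordering and a concentration parameter. For this summary to be meaningful, the centre should be the most probable ordering, it should stand out more as the concentration grows, and the distribution should determine both parameters.

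Biernacki and Jacques [1] introduced the insertion sort rank (ISR) model, later used for clustering in [5]. Their main theoretical result is that the model meets these requirements. It consists of six properties, stated as Propositions 3–7 and Corollary 1 of [1]. The proof in [1], the only one we know of, fixes the whole order of arrival and counts the comparisons, and the correct comparisons, made at each step. Four lemmas then describe how these counts and the resulting probabilities behave when the objects are relabelled or the centre is changed or reversed.

Here we condition only on the *last* object to arrive. This gives a recursion for the marginal distribution, which replaces both the counting formulas and the four lemmas. No result of [1] is assumed.

Several ingredients come from earlier work. Undoing the last step of a randomly ordered process is the idea of backwards analysis [7]. Building a ranking distribution by successive insertions goes back at least to Doignon, Pekeč and Regenwetter [2], whose order of insertion is fixed. El Mesaoudi-Paul, Hüllermeier and Busa-Fekete [3] express noisy sorting models through pairwise preference probabilities, as we do, with a closed form for insertion sort and a recursion for quicksort. Finally, comparing two sums term by term through $1-\pi<\pi$ is already the concluding step of the proof of unimodality in [1].

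Section 2 presents the recursion and the properties, Section 3 gives two by-products, and Section 4 compares the two proofs. The complete proof is in Appendices A and B.

## 2 A recursive description of the ISR model

### 2.1 The stochastic insertion sort

Fix a reference ordering $\mu\in\mathscr P_m$ and a probability $\pi\in[0,1]$. The objects arrive in a uniformly random order. Each newcomer is compared with the entries of the current list from left to right. It is placed just before the first entry that the judge says it should precede, or at the end if there is no such entry. Each verdict agrees with $\mu$ with probability $\pi$, independently of the order of arrival and of the earlier verdicts. The law of the final list is $\mathrm{ISR}(\mu,\pi)$, and its probabilities are written $\mathrm p(x;\mu,\pi)$, or simply $\mathrm p(x)$.

Call a pair $(u,v)$ of distinct objects *concordant* if $u$ precedes $v$ in $\mu$, and *discordant* otherwise. When $u$ and $v$ are compared, the verdict "$u$ before $v$" has probability

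$$
q(u,v)=\begin{cases}\pi&\text{if $(u,v)$ is concordant,}\\ 1-\pi&\text{if $(u,v)$ is discordant.}\end{cases}\tag{2.1}
$$

### 2.2 Removing the last object

The same process can be run on any $n\le m$ of the objects, so $\mathrm p(x)$ is defined for every list $x=(x_1,\dots,x_n)$ of distinct objects. It equals $1$ when $n=1$. Write $x^{[k]}$ for the list $x$ with $x_k$ deleted. For $n\ge2$,

$$
\mathrm p(x)=\frac1n\sum_{k=1}^n \mathrm p(x^{[k]})\;q(x_1,x_k)\cdots q(x_{k-1},x_k)\;q(x_k,x_{k+1}),\tag{2.2}
$$

where the last factor is omitted for $k=n$. Consequently,

$$
\mathrm p(x)=F_n\big((t_{ij})_{1\le i<j\le n}\big)\quad\text{at}\quad t_{ij}=q(x_i,x_j),\tag{2.3}
$$

where *the polynomial $F_n$ depends only on $n$, has non-negative coefficients, and involves every variable $t_{ij}$.* Both statements are proved in Appendix A. For example, $F_2=t_{12}$, and Table 1 gives $F_3=\frac13t_{12}t_{23}(1+2t_{13})$.

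Table 1: The three ways of obtaining $(x_1,x_2,x_3)$

| last object | previous list | its probability | probability of the insertion |
|---|---|---|---|
| $x_1$ | $(x_2,x_3)$ | $t_{23}$ | $t_{12}$ |
| $x_2$ | $(x_1,x_3)$ | $t_{13}$ | $t_{12}t_{23}$ |
| $x_3$ | $(x_1,x_2)$ | $t_{12}$ | $t_{13}t_{23}$ |

### 2.3 Properties of the model

Let $\bar\mu=(\mu_m,\dots,\mu_1)$. The six properties found in [1] are listed below. Appendix B states them precisely and proves them.

- *Uniformity.* All orderings are equally likely when $\pi=\frac12$ (Proposition 2).
- *Mode.* For $\pi>\frac12$, the only most probable ordering is $\mu$ (Proposition 3).
- *Anti-mode.* For $\frac12<\pi<1$, the only least probable ordering is $\bar\mu$ (Corollary 1).
- *Link between $\mu$ and $\pi$.* The lead of $\mu$ over every other ordering increases strictly with $\pi\in[\frac12,1]$ (Proposition 4).
- *Symmetry.* The parameters $(\mu,\pi)$ and $(\bar\mu,1-\pi)$ give the same law (Proposition 5).
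- *Identifiability.* Under the constraint $\pi>\frac12$, the law determines $(\mu,\pi)$ (Proposition 6).

## 3 Consequences for estimation

This section is not needed for the six properties.

### 3.1 The probability of the mode

**Proposition 1.** *For all $\mu\in\mathscr P_m$ and $\pi\in[0,1]$,*

$$
\mathrm p(\mu;\mu,\pi)=\prod_{n=2}^m\frac1n\Big(\pi^{n-1}+\sum_{k=1}^{n-1}\pi^k\Big).
$$

*Proof.* By (2.3), every sublist of $\mu$ of length $n$ has probability $M_n=F_n(\pi,\dots,\pi)$. For such a list, the $k$th summand of (2.2) is $M_{n-1}\pi^k$ if $k<n$, and $M_{n-1}\pi^{n-1}$ if $k=n$. The formula follows from $M_1=1$. □

The factor of index $n$ lies between $\pi^{n-1}$ and $\pi$. This recovers the bounds $\pi^{m(m-1)/2}\le \mathrm p(\mu)\le\pi^{m-1}$, which are used in [1] to start the EM algorithm.

### 3.2 Exact evaluation of the likelihood

Recursion (2.2) involves only sublists of $x$. Storing their probabilities, as in the subset method of Held and Karp [4], gives $\mathrm p(x)$ exactly from at most $m2^{m-1}$ summands of at most $m$ factors each. For $m=14$, the size of the election example in [1], this bound is $114\,688$. The sum over orders of arrival has $14!/2\approx4.4\times10^{10}$ terms, even after the halving used in [1].

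## 4 Discussion

The difficulty with the ISR model is that, for a fixed order of arrival, different outputs may require different numbers of comparisons. The terms of two marginal probabilities therefore do not match. In [1] they are matched by a change of variables in the symmetric group. In (2.2) they match from the outset, because the sum is indexed by positions in the output. Table 2 shows what this saves.

Table 2: Ingredients of the two proofs

| property | in [1] | here |
|---|---|---|
| uniformity | relabelling (Lemmas 2, 3) and a change of variables | set every $t_{ij}=\frac12$ |
| mode, anti-mode | Lemma 2 and a second change of variables | subtract two values of $F_m$ |
| link | a derivative and an inequality between comparison counts | the subtraction used for the mode |
| symmetry | counts under reversal (Lemma 4) | $q$ is unchanged |
| identifiability | Lemma 5 and three cases | mode and link |

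The argument also closes a gap. The proof of the link property in [1] discards a non-negative part of the derivative and then treats each order of arrival $y$ separately. For $\mu=y=(1,2,3,4)$ and $x=(4,3,1,2)$, the remaining summand is $6\pi^5-(1-\pi)^2$, which is negative at $\pi=\frac12$. Proposition 4 shows that the property is nevertheless true, and in strict form.

## A. Building the recursion

*Proof of (2.2).* The last object to arrive is $x_k$ with probability $1/n$. Given this, the others arrive in uniformly random order. An insertion does not change the relative order of the objects already placed. Hence the output is $x$ exactly when

- the other objects are first sorted into $x^{[k]}$, and
- the judge then puts each of $x_1,\dots,x_{k-1}$ before $x_k$ and, if $k<n$, puts $x_k$ before $x_{k+1}$.

Multiplying the probabilities and summing over $k$ gives (2.2). □

*Proof of (2.3).* Put $F_1=1$ and

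$$
F_n=\frac1n\sum_{k=1}^nF_{n-1}\big((t_{ij})_{i,j\ne k}\big)\;t_{1k}\cdots t_{k-1,k}\;t_{k,k+1},
$$

with the last factor omitted for $k=n$. By induction, $F_n$ is non-zero, has non-negative coefficients, and satisfies (2.3) because of (2.2). For $i<k$, the variable $t_{ik}$ divides the $k$th summand. No cancellation is possible, so $t_{ik}$ occurs in $F_n$. □

**Remark.** The conditional formula of [1] is not needed, but it follows from the same observation. If the order of arrival $y$ is fixed, deleting $y_m,y_{m-1},\dots$ from $x$ recovers every intermediate list. Thus exactly one sequence of verdicts leads to $x$. If it has $A$ verdicts, of which $G$ agree with $\mu$, then $\mathrm p(x\mid y)=\pi^G(1-\pi)^{A-G}$.

## B. Statements and proofs of the properties

Expand $F_m=\sum_Tc_T\,T$ into monomials, with all $c_T>0$. Given $x\in\mathscr P_m$, let $g_T$ and $b_T$ count the factors $t_{ij}$ of $T$ for which $(x_i,x_j)$ is concordant and discordant, respectively. With the convention $0^0=1$, formula (2.3) reads

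$$
\mathrm p(x)=\sum_Tc_T\,\pi^{g_T}(1-\pi)^{b_T}.
$$

It also gives $\mathrm p(\mu)=F_m(\pi,\dots,\pi)$ and $\mathrm p(\bar\mu)=F_m(1-\pi,\dots,1-\pi)$. Since $T$ has degree $g_T+b_T$, subtraction yields

$$
\mathrm p(\mu)-\mathrm p(x)=\sum_{T:\,b_T\ge1}c_T\,\pi^{g_T}\big[\pi^{b_T}-(1-\pi)^{b_T}\big],\tag{B.1}
$$

$$
\mathrm p(x)-\mathrm p(\bar\mu)=\sum_{T:\,g_T\ge1}c_T\,(1-\pi)^{b_T}\big[\pi^{g_T}-(1-\pi)^{g_T}\big].\tag{B.2}
$$

If $x\ne\mu$, some pair $(x_i,x_j)$ with $i<j$ is discordant. As $t_{ij}$ occurs in $F_m$, the sum (B.1) is then non-empty. Likewise, if $x\ne\bar\mu$, some such pair is concordant and the sum (B.2) is non-empty.

**Proposition 2.** *(Uniformity.) For all $x,\mu\in\mathscr P_m$, $\mathrm p(x;\mu,\frac12)=1/m!$.*

*Proof.* All $m!$ orderings have the same probability $F_m(\frac12,\dots,\frac12)$. □

**Proposition 3.** *(Mode.) If $\frac12<\pi\le1$ and $x\ne\mu$, then $\mathrm p(\mu;\mu,\pi)>\mathrm p(x;\mu,\pi)$.*

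*Proof.* Every term of (B.1) is positive. □

**Corollary 1.** *(Anti-mode.) If $\frac12<\pi<1$ and $x\ne\bar\mu$, then $\mathrm p(\bar\mu;\mu,\pi)<\mathrm p(x;\mu,\pi)$.*

*Proof.* Every term of (B.2) is positive. □

The condition $\pi<1$ is not written in [1], but it is necessary for $m\ge3$. At $\pi=1$ the law is the point mass at $\mu$, so $\bar\mu$ is the unique anti-mode only when $m=2$.

**Proposition 4.** *(Link between $\mu$ and $\pi$.) If $x\ne\mu$, then $\mathrm p(\mu;\mu,\pi)-\mathrm p(x;\mu,\pi)$ is strictly increasing in $\pi\in[\frac12,1]$. If $x=\mu$, it is identically zero.*

*Proof.* The numbers $c_T,g_T,b_T$ do not depend on $\pi$. On $[\frac12,1]$, each factor $c_T\pi^{g_T}$ in (B.1) is positive and non-decreasing, and each bracket is non-negative and strictly increasing. □

**Proposition 5.** *(Symmetry.) For all $x,\mu\in\mathscr P_m$ and $\pi\in[0,1]$, $\mathrm p(x;\bar\mu,1-\pi)=\mathrm p(x;\mu,\pi)$.*

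*Proof.* Both pairs of parameters define the same function $q$ in (2.1), and $q$ determines the law by (2.3). □

**Proposition 6.** *(Identifiability.) If $\pi,\pi'\in(\frac12,1]$ and $\mathrm{ISR}(\mu,\pi)=\mathrm{ISR}(\mu',\pi')$, then $\mu=\mu'$ and $\pi=\pi'$.*

*Proof.* By Proposition 3, each of $\mu$ and $\mu'$ is the unique mode of the common law, so $\mu=\mu'$. Proposition 4, applied to any $x\ne\mu$, then gives $\pi=\pi'$. □
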